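# Learning Switching Linear Dynamical Systems with Hidden Modes and Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching linear dynamical system moves among $k$ linear state-space models. Finite-sample guarantees for such systems have required that the modes be observed, that the state be observed, or that the mode stay fixed for long stretches. We give a polynomial-time algorithm that needs none of these. It uses one trajectory with Gaussian inputs, tolerates colored noise of unknown law, and recovers a non-degenerate system at rate $T^{-1/2}$.

The main tool is a polynomial transform of a single input–output pair that can replace the indicator of the hidden mode inside any second-order statistic. For Markov switching, three such transforms suffice, however long the memory of the system. The method also covers switching with no probabilistic model, including delayed feedback.

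## 1 Introduction

Switching linear dynamical systems (SLDS), also called jump linear systems, are a standard model in control, econometrics and machine learning (Ackerson and Fu, 1970; Kim, 1994; Ghahramani and Hinton, 2000). They combine a hidden Markov model with a linear system. Each ingredient can be learned in polynomial time under rank conditions (Hsu et al., 2012; Oymak and Ozay, 2019). Their combination is fitted by variational EM, sampling or alternating minimization, without global guarantees. This leaves a basic question.

**Question 1.** *Can a noisy SLDS be learned in polynomial time from one trajectory, when both the state and the mode are hidden and the mode may change at every step?*

The model is

$$x_{t+1}=A_{z_t}x_t+B_{z_t}u_t+w_t,\qquad y_t=C_{z_t}x_t+D_{z_t}u_t+e_t. \tag{1}$$

We observe the inputs $u_t\in\mathbb R^p$ and outputs $y_t\in\mathbb R^q$. The state $x_t\in\mathbb R^n$, the mode $z_t\in[k]$ and the noises $w_t,e_t$ are hidden. The goal is to recover the matrices, up to relabeling the modes and one common change of state basis.

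Two natural approaches fail. One cannot first classify the time steps, since a noisy output does not determine its mode even when the parameters are known. One can treat a window of $L$ steps as a mixture of regressions, but that mixture has $k^L$ components, and $L$ may have to be of order $n$.

We start from an idea of Makkuva et al. (2019, 2020) for mixtures of experts. They correlate a polynomial of the output with a Hermite polynomial of the input. The product rule creates cross terms with the unknown gate, and they choose the polynomial so that the derivative factors in those terms vanish. In (1) the cross terms have a different source: the input that reveals today's mode also drives all later outputs.

**Question 2.** *Is there a function of $(u_t,y_t)$ that acts as the indicator of $\{z_t=i\}$ in expectation, even when multiplied by earlier and later observations?*

We construct such a function, which we call a *probe*, and use it to answer Question 1. Our contributions are as follows.

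- **Simulating observed modes.** Probes estimate the second-order statistics that an observer of the modes could compute (Theorem 2).
- **Polynomial-time identification.** Under Markov switching and rank conditions that hold generically, we recover (1) with time and samples polynomial in $k,n,p,q,1/\varepsilon$ and the conditioning (Theorems 3 and 4). The number of modes may be any fixed power of $q$.
- **Switching without a model.** The same algorithm handles any mode sequence that contains all short words often enough, provided short words suffice to reach and observe the state. The sequence may react to the system after a delay.

**Related work.** When the modes are observed, realization theory is due to Petreczky et al. (2013), and finite-sample bounds to Sarkar et al. (2019) and Sattar et al. (2021). For hidden modes, Vidal et al. (2002) treat noiseless systems with a minimum dwell time. Bako et al. (2009) remove the dwell time using a randomly initialized alternating method. Algebraic methods (Vidal et al., 2003; Hojjatinia et al., 2020) apply to switched autoregressions, whose regressors are observed, and use polynomials of degree $k$. Balsells-Rodas et al. (2024) prove identifiability for switching models with injective emission maps, without an efficient algorithm.

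The closest polynomial-time results are those of Chen and Poor (2022) and Bakshi et al. (2023) on mixtures of linear systems. There each trajectory has a single mode, so products of different $A_i$ never occur. We know of no earlier polynomial-time guarantee in the setting of Question 1.

Our first stage uses known tools: Hermite moments for regression mixtures (Sedghi et al., 2016; Diakonikolas and Kane, 2024), followed by whitening and diagonalization (Anandkumar et al., 2014). Our last stage is the algorithm of Ho and Kalman (1966). Unbiased surrogates for unseen labels appear in Natarajan et al. (2013). The new step is a surrogate that stays unbiased inside a dynamical system.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf e_1$ is the first basis vector. $\mathrm{He}_j$ is the $j$th monic Hermite polynomial, so that $\mathbb E[\mathrm{He}_j(g)f(g)]=\mathbb E f^{(j)}(g)$ for $g\sim\mathcal N(0,1)$. For a polynomial $\Theta$, we write $\Theta_{[j]}$ for its homogeneous part of degree $j$ and $\|\Theta\|_1$ for the sum of the absolute values of its coefficients. Running times count real arithmetic operations.

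**Overview.** Section 2 relates (1) to mixtures of experts and states the assumptions. Section 3 designs the transforms and gives the guarantees. Section 4 shows that two of the assumptions cannot simply be dropped. Full proofs are in the appendices.

## 2 SLDS as a recurrent mixture of experts

Put $g_t=\langle u_t,\mathbf e_1\rangle$, $\eta_t=y_t$ and $d_i=D_i\mathbf e_1$. Then

$$\eta_t=d_{z_t}\,g_t+c_t, \tag{2}$$

where $c_t$ collects the state, the noise and the other input coordinates. This is a mixture of linear experts with gate $z_t$ and an unknown offset. We call $d_i$ the *signature* of mode $i$. Section 3.4 treats systems with $D_i=0$.

The recurrence enters through the impulse response. For fixed modes and noises, the coefficient of $u_s$ in $y_t$, for $s<t$, is

$$G(z_s,\dots,z_t)=C_{z_t}A_{z_{t-1}}\cdots A_{z_{s+1}}B_{z_s}.$$

Fix integers $m\ge1$ and $L\ge h\ge1$, and reals $R\ge2$ and $\gamma\in(0,1]$. These, $k$ and $n$ are known to the algorithm. Let $\ell=2L+2$. We observe times $1,\dots,T+\ell$ and assume the following.

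**A1 (Inputs).** The $u_t$ are i.i.d. $\mathcal N(0,I_p)$. For each $t$, the block $(u_t,\dots,u_{t+\ell})$ is independent of
$$\mathcal G_t=\sigma\big(x_1;\ u_s,\ s<t;\ (z_s,w_s,e_s),\ s\le t+\ell\big).$$

This holds whenever the inputs are independent of the initial state, modes and noises. It also allows the modes and noises to react to inputs more than $\ell$ steps old. The noises need not be centered, white or independent of the modes.

**A2 (Boundedness).** All matrices in (1) have norm at most $R$, and $\mathbb E\|y_t\|^{100mh}\le R^{100mh}$ for all $t$.

**A3 (Signatures).** Let $v(d)=(1,d)^{\otimes m}$ and $V=[v(d_1),\dots,v(d_k)]$. Then $\sigma_k(V)\ge\gamma$.

**A4 (Switching).** One of the following holds.

- **(M)** The modes form a stationary Markov chain with transition probabilities $P_{ij}\ge\gamma$.
- **(W)** $L=h$, and with probability at least $0.99$, every word in $[k]^{2h+1}$ equals $(z_{t+1},\dots,z_{t+2h+1})$ for at least a fraction $\gamma^{2h+1}$ of the times $t\in[T]$.

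For words $\alpha,\beta\in[k]^h$, define a block row and a block column by

$$K_\alpha=\Big[\mathbb E\big(A_{z_{-1}}\cdots A_{z_{-b+1}}B_{z_{-b}}\mid (z_{-h},\dots,z_{-1})=\alpha\big)\Big]_{b=1}^{L},$$

$$O_\beta=\Big[\mathbb E\big(C_{z_a}A_{z_{a-1}}\cdots A_{z_0}\mid (z_0,\dots,z_{h-1})=\beta\big)\Big]_{a=0}^{L-1}.$$

Under (M), the expectations refer to the two-sided stationary chain. Under (W), the word determines each product, so no expectation is needed. Let $K$ place the $K_\alpha$ side by side, and let $O$ stack the $O_\beta$.

**A5 (Minimality).** $\sigma_n(OK)\ge\gamma$.

A3 is the analogue of the rank condition on the emissions of a hidden Markov model. A5 is the usual condition on a Hankel matrix. Appendix A shows that, for some $\gamma>0$:

- A3 holds for generic signatures if $k\le\binom{q+m}{m}$, and for all distinct signatures if $m\ge k-1$.
- A5 holds for generic systems under (M) with $h=1$ and $L=n$, and for all minimal systems with $h=L=n$.

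All our bounds are stated in terms of

$$M_0=k(Rqmh)^m/\gamma,\qquad M=pL\,M_0^{\,h}.$$

For fixed $m$ and $h$, $M$ is polynomial in the other parameters. Below, $c$ is a sufficiently large absolute constant and $\varepsilon\in(0,1)$.

## 3 Transform design for SLDS

### 3.1 Transform for the signatures: $\Phi$

For a polynomial $\Theta$ on $\mathbb R^q$, define

$$\Phi[\Theta](g,\eta)=\sum_{j\ge0}\frac{\Theta_{[j]}(\eta)\,\mathrm{He}_j(g)}{j!}.$$

The following identity drives both stages of the algorithm.

**Lemma 1 (Product rule).** *Let $g\sim\mathcal N(0,1)$ and $\eta=dg+c_0$, for fixed $d,c_0\in\mathbb R^q$. For every polynomial $f$,*

$$\mathbb E\big[\Phi[\Theta](g,\eta)\,f(g)\big]=\sum_{l\ge0}\frac1{(l!)^2}\,\mathbb E\Big[\nabla^l\Theta(d)[\eta,\dots,\eta]\;f^{(l)}(g)\Big]. \tag{3}$$

For $f=1$, the right side is $\Theta(d)$, whatever the offset. Time averages of $\Phi[\Theta](g_t,\eta_t)$ therefore estimate the moments of the signatures, weighted by the mode frequencies.

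**Theorem 1 (Learning the signatures).** *Assume A1–A4 and $T\ge M^c/\varepsilon^2$. In time $TM^{O(1)}$ one can compute $\hat d_1,\dots,\hat d_k$ such that, with probability at least $0.97$ and after relabeling, $\|\hat d_i-d_i\|\le\varepsilon$ for all $i$.*

### 3.2 Transform for the gates: $\phi_i$

Suppose $\Theta$ equals $1$ at $d_i$ and $0$ at the other signatures. Then $\Phi[\Theta]$ is unbiased for $\mathbb 1\{z_t=i\}$, but this is not enough. Once we multiply by a later output, $f$ is no longer constant, and the terms $l\ge1$ in (3) bring the hidden state back in.

We remove those terms by flattening $\Theta$. Let $\lambda_i$ be the $i$th row of the pseudoinverse $V^+$, and set

$$\chi(s)=10s^3-15s^4+6s^5,\qquad \Theta_i(d)=\chi(\langle\lambda_i,v(d)\rangle),\qquad \phi_i=\Phi[\Theta_i].$$

We have $\langle\lambda_i,v(d_j)\rangle=\mathbb 1\{i=j\}$, $\chi(0)=0$, $\chi(1)=1$ and $\chi'(s)=30s^2(1-s)^2$. Hence

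$$\Theta_i(d_j)=\mathbb 1\{i=j\},\qquad\nabla\Theta_i(d_j)=0,\qquad\nabla^2\Theta_i(d_j)=0. \tag{4}$$

The $\phi_i$ are our probes. Let $\hat\Theta_i$ and $\hat\phi_i$ be built in the same way from the $\hat d_j$.

A *query* consists of:

- a set $I\subseteq\{1,\dots,\ell-1\}$ of at most $2h+1$ offsets;
- a label $i_s\in[k]$ for each $s\in I$;
- a monomial $F$ of degree at most two in the inputs and outputs of a window of $\ell+1$ steps.

Write $F_t$ for the value of $F$ on the window $[t,t+\ell]$.

**Theorem 2 (Simulating observed modes).** *Assume A1–A4 and $T\ge M^c/\varepsilon^2$, and fix at most $M^{10}$ queries. With probability at least $0.95$, after the relabeling of Theorem 1, each of them satisfies*

$$\Bigg|\frac1T\sum_{t=1}^TF_t\prod_{s\in I}\hat\phi_{i_s}(g_{t+s},\eta_{t+s})-\frac1T\sum_{t=1}^T\mathbb E[F_t\mid\mathcal G_t]\prod_{s\in I}\mathbb 1\{z_{t+s}=i_s\}\Bigg|\le\varepsilon. \tag{5}$$

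**Intuition behind the theorem.** Given the modes and noises, the system is affine in its inputs, so $F_t$ is quadratic in them. Integrate the inputs from last to first. When we reach the input of a probe, the earlier probes do not depend on it. By (3) and (4), the probe turns into an indicator, and what remains of $F_t$ is again quadratic. No time step is ever classified.

### 3.3 Learning the dynamics

The algorithm has three steps.

1. Estimate the signatures and build the probes.
2. Estimate $H=OK$ and $H_i=OA_iK$. For a block $O_\beta K_\alpha$, probe the word $\alpha\beta$, take $F$ to be an output coordinate times an earlier input coordinate, and divide by the query with $F=1$. For $O_\beta A_iK_\alpha$, probe the word $\alpha i\beta$.
3. Apply the Ho–Kalman factorization to these estimates.

**Theorem 3 (Polynomial-time identification).** *Assume A1–A5 and $T\ge M^c/\varepsilon^2$. The algorithm runs in time $TM^{O(1)}$. With probability at least $0.9$, after relabeling the modes, there is an invertible $S$ such that for all $i$,*

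$$\|\hat A_i-SA_iS^{-1}\|,\quad\|\hat B_i-SB_i\|,\quad\|\hat C_i-C_iS^{-1}\|,\quad\|\hat D_i-D_i\|\quad\le\ \varepsilon.$$

*Moreover, $\|S\|\le\|O\|$ and $\|S^{-1}\|\le2\|K\|/\gamma$. Under (M), the algorithm also estimates every $P_{ij}$ within $\varepsilon$.*

**Remark 1.** Under (M) with $h=1$, each query has at most three probes, and all other modes in the window are averaged out. This is why the cost is polynomial in $L$. In particular, for affinely independent signatures ($m=1$), the time and sample bounds are $\mathrm{poly}(k,p,q,L,R,1/\gamma)/\varepsilon^2$.

### 3.4 Systems without feedthrough

When all $D_i=0$, the mode shows up at a later lag, and (2) holds with other choices of $g_t$ and $\eta_t$.

| Structure | Signatures | $g_t$ | $\eta_t$ |
|---|---|---|---|
| (a) $C_i=C$ | $CB_i\mathbf e_1$ | $\langle u_t,\mathbf e_1\rangle$ | $y_{t+1}$ |
| (b) $B_i=B$ and $C_i=C$ | $CA_iB\mathbf e_1$ | $\langle u_{t-1},\mathbf e_1\rangle$ | $y_{t+1}-CBu_t$ |
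| (c) $A_i,B_i,C_i$ all switch | $C_jB_i\mathbf e_1$, for $(i,j)\in[k]^2$ | $\langle u_t,\mathbf e_1\rangle$ | $y_{t+1}$ |

**Theorem 4 (No feedthrough).** *Theorem 3 holds in each of the cases (a)–(c), with A3 imposed on the listed signatures. In case (b), $CB$ need not be known.*

## 4 Role of the technical assumptions

Some delay in A1 is necessary, even for an observer who sees the modes.

**Proposition 1.** *If A1 is required only with $\ell=0$, there are two systems satisfying A2, A3, (W) and A5 that have the same law of $(u_t,y_t,z_t)_{t\ge1}$ but different impulse responses.*

Pairwise separation cannot replace A3 if the cost is to be polynomial in $k$. The proof is a standard moment-matching argument (see Wu and Yang, 2020).

**Proposition 2.** *For each $k\ge2$, there are two scalar systems with uniform i.i.d. modes, unit Gaussian noise, and signatures in $[-\frac12,\frac12]$ separated by $\Omega(k^{-2})$, with the following property. Estimating the $D_i$ within a small constant times $k^{-2}$, with probability $0.9$ on both systems, requires at least $2^{k-2}$ observations.*

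## 5 Discussion

Output transforms with vanishing derivatives reduce the identification of a switching system with hidden modes to the case of observed modes. This answers Question 1 for input-driven systems that satisfy A1–A5.

Several cases remain open. We need inputs and bounded higher moments of the output, and we do not estimate the noise law. The exponents are not optimized. Proposition 1 excludes arbitrary gates that read the current state, but it does not exclude parametric ones, such as those of Linderman et al. (2017).

## Appendix A. Valid class of systems

**Signatures.** The vectors $v(d)$ span a space of dimension $\binom{q+m}{m}$. If $k$ is at most this number, some $k$ of them are independent. Then $\det(V^\top V)$ is a nonzero polynomial in the signatures, so it is nonzero generically.

Now let the signatures be $\Delta$-separated, with norms at most $R$. The polynomial

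$$\prod_{j\ne i}\frac{\langle d-d_j,\,d_i-d_j\rangle}{\|d_i-d_j\|^2}$$

equals $\mathbb 1\{i=j\}$ at $d_j$. For $m\ge k-1$ it has the form $\langle\lambda,v(d)\rangle$ with $\|\lambda\|\le(2R/\Delta)^{k-1}$. These vectors $\lambda$ form a left inverse of $V$, so $\sigma_k(V)\ge k^{-1/2}(\Delta/2R)^{k-1}$. If the $D_i$ are distinct, a random rotation of the inputs makes their first columns distinct almost surely.

**Minimality.** Fix $P$, and take $h=1$ and $L=n$. The entries of $OK$ are polynomials in the system matrices. If all modes share one controllable and observable triple $(A,B,C)$, then $O_\beta K_\alpha$ is its Hankel matrix, which has rank $n$. So $OK$ has rank $n$ generically.

Call a system *minimal* if the columns of all products $A\cdots AB$ span $\mathbb R^n$, and so do the rows of all products $CA\cdots A$. These spans grow strictly with the allowed length until they stabilize, so products of at most $n$ factors suffice. For a minimal system and $h=L=n$, both $O$ and $K$ therefore have rank $n$, and so does $OK$.

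## Appendix B. Proofs for Sections 3.1 and 3.2

Call a quantity *small* if its norm is at most $M^{O(1)}/\sqrt T$, with an absolute constant in the exponent. The proofs use a fixed number of such bounds. For large $c$, every small quantity is therefore below $\varepsilon$, and below each threshold $M^{-O(1)}$ that we need.

We first state three lemmas.

**Lemma 2 (Chaining probes).** *Let $\xi_1,\dots,\xi_N$ be independent standard Gaussians, and let $a_1<\dots<a_r$ be indices. Put $\eta^{(s)}=d^{(s)}\xi_{a_s}+c^{(s)}$, where $d^{(s)}$ is fixed and $c^{(s)}$ is affine in $\xi_1,\dots,\xi_{a_s-1}$. Suppose the polynomial $\Theta^{(s)}$ has zero gradient and Hessian at $d^{(s)}$. Then, for every polynomial $F(\xi)$ of degree at most two,*

$$\mathbb E\Big[F\prod_s\Phi[\Theta^{(s)}](\xi_{a_s},\eta^{(s)})\Big]=\mathbb E[F]\prod_s\Theta^{(s)}(d^{(s)}).$$

**Lemma 3 (Envelope).** *Let $W_t=\sum_{j\le5m}\|\eta_t\|^j|\mathrm{He}_j(g_t)|/j!$. If $\deg\Theta\le5m$, then $|\Phi[\Theta](g_t,\eta_t)|\le\|\Theta\|_1W_t$. For every query, $|F_t|\prod_{s\in I}W_{t+s}$ has second moment at most $M^{O(1)}$.*

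**Lemma 4 (Time averages).**

*(i) Let $Z_t$ be a function of the observations in $[t,t+\ell]$, with $\mathbb EZ_t^2\le b$. Then*
$$\mathbb E\Big(\frac1T\sum_t\big(Z_t-\mathbb E[Z_t\mid\mathcal G_t]\big)\Big)^2\le\frac{(2\ell+1)b}{T}.$$

*(ii) Under (M), let $\zeta_t$ be a fixed function of $(z_t,\dots,z_{t+\ell})$, with $\mathbb E\zeta_t^2\le b$. Then its time average has variance at most $(2\ell+1+2/\gamma)b/T$.*

### B.1 Proof of Theorem 1

With probability at least $0.99$, each word of length three occurs at offsets $1,2,3$ with frequency at least $\gamma^{2h+1}/2$. Under (W) this is immediate. Under (M) it follows from Lemma 4(ii) and Chebyshev's inequality, since each such word has probability at least $\gamma^3$. Work on this event. The frequencies $\pi_i=T^{-1}\sum_t\mathbb 1\{z_{t+1}=i\}$ are then at least $M^{-O(1)}$.

**Moments.** Let $d_{ir}$ be the $r$th coordinate of $d_i$, with $d_{i0}=1$. For $0\le r\le q$, put

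$$\Gamma_r=\sum_i\pi_i\,d_{ir}\,v(d_i)v(d_i)^\top.$$

Each entry is $\sum_i\pi_i\Theta(d_i)$ for a monomial $\Theta$ of degree at most $2m+1$. Estimate it by the time average of $\Phi[\Theta](g_{t+1},\eta_{t+1})$. By A1 and Lemma 1 with $f=1$, this summand has conditional mean $\Theta(d_{z_{t+1}})$ given $\mathcal G_t$.

There are $M^{O(1)}$ entries. By Lemmas 3 and 4(i), Chebyshev's inequality and a union bound, every $\hat\Gamma_r-\Gamma_r$ is small, except with probability $0.01$.

**Whitening.** The $k$th eigenvalue of $\Gamma_0$ is at least $\kappa=\gamma^2\min_i\pi_i\ge M^{-O(1)}$. Let $U$ hold the top $k$ eigenvectors of $\hat\Gamma_0$, and put $\hat N=U^\top\hat\Gamma_0U$ and $N=U^\top\Gamma_0U$. The difference $\hat N-N$ is small. By Weyl's inequality, both matrices have least eigenvalue at least $\kappa/2$. Hence $\hat N^{-1/2}-N^{-1/2}$ is small.

The square matrix $\Omega=N^{-1/2}U^\top V\operatorname{diag}(\pi)^{1/2}$ satisfies $\Omega\Omega^\top=I$, and

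$$J_r:=N^{-1/2}U^\top\Gamma_rUN^{-1/2}=\Omega\operatorname{diag}(d_{1r},\dots,d_{kr})\,\Omega^\top.$$

Define $\hat J_r$ in the same way from $\hat N$ and $\hat\Gamma_r$. Then $\hat J_r-J_r$ is small.

**Diagonalization.** For $i\neq j$, A3 gives

$$\gamma\le\|v(d_i)-v(d_j)\|\le m(2R)^{m-1}\|d_i-d_j\|.$$

Draw $a\sim\mathcal N(0,I_q)$. Except with probability $0.01$, the numbers $\langle a,d_i\rangle$ are $M^{-O(1)}$-separated. They are the eigenvalues of $\sum_{r\ge1}a_rJ_r$. By the Davis–Kahan theorem, the unit eigenvectors $\hat\omega_i$ of $\sum_{r\ge1}a_r\hat J_r$ differ from the columns of $\Omega$ by small vectors, up to order and sign. Output $\hat d_{ir}=\hat\omega_i^\top\hat J_r\hat\omega_i$. Its error is small. ∎

### B.2 Proof of Theorem 2

**Exact probes.** Let $Z_t=F_t\prod_{s\in I}\phi_{i_s}(g_{t+s},\eta_{t+s})$, and condition on $\mathcal G_t$. This fixes $x_t$ and all modes and noises in the window. By A1, the inputs in the window remain independent standard Gaussians. The outputs are affine in them, so $F_t$ has degree at most two in them.

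List the input coordinates in time order, placing the first coordinate last within each time step. The offset $c_{t+s}$ in (2) is then affine in the coordinates listed before $g_{t+s}$. Lemma 2 and (4) give

$$\mathbb E[Z_t\mid\mathcal G_t]=\mathbb E[F_t\mid\mathcal G_t]\prod_{s\in I}\mathbb 1\{z_{t+s}=i_s\}.$$

Since $\|\lambda_i\|\le1/\gamma$, we have $\|\langle\lambda_i,v(\cdot)\rangle\|_1\le(q+1)^{m/2}/\gamma\le M_0$. Thus $\|\Theta_i\|_1\le31M_0^5$. A query has at most $2h+1$ probes, so Lemma 3 gives $\mathbb EZ_t^2\le M^{O(1)}$. By Lemma 4(i) and a union bound, the left side of (5) with exact probes is small for all the queries, except with probability $0.01$.

**Estimated probes.** On the event of Theorem 1, $\hat V-V$ is small. Since $\sigma_k(V)\ge\gamma$, so is $\hat V^+-V^+$, and hence so is $\delta=\max_i\|\hat\Theta_i-\Theta_i\|_1$. Replacing the probes one at a time changes the time average by at most

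$$(2h+1)\,\delta\,(31M_0^5+1)^{2h}\cdot\frac1T\sum_t|F_t|\prod_{s\in I}W_{t+s}.$$

By Lemma 3 and Markov's inequality, the last average is at most $M^{O(1)}$ for all the queries, except with probability $0.01$. The change is then small. This bound holds pathwise, so the probes may be estimated from the same trajectory. ∎

### B.3 Proof of Lemma 1

Write $\Theta_{[j]}(\eta)=Q_j(\eta,\dots,\eta)$, with $Q_j$ symmetric and multilinear. For $l\le j$, let $Q_j(d^{j-l},\eta^l)$ denote its value on $j-l$ copies of $d$ and $l$ copies of $\eta$. Then

$$\partial_g^{\,j-l}\,\Theta_{[j]}(\eta)=\frac{j!}{l!}\,Q_j(d^{j-l},\eta^l),\qquad\nabla^l\Theta_{[j]}(d)[\eta,\dots,\eta]=\frac{j!}{(j-l)!}\,Q_j(d^{j-l},\eta^l).$$

Gaussian integration by parts and the Leibniz rule give

$$\frac1{j!}\mathbb E\big[\mathrm{He}_j\,\Theta_{[j]}(\eta)f\big]=\sum_{l\le j}\binom jl\frac1{l!}\,\mathbb E\big[Q_j(d^{j-l},\eta^l)f^{(l)}\big]=\sum_{l\le j}\frac{\mathbb E\big[\nabla^l\Theta_{[j]}(d)[\eta,\dots,\eta]\,f^{(l)}\big]}{(l!)^2}.$$

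Now sum over $j$, noting that $\nabla^l\Theta_{[j]}=0$ for $l>j$. ∎

### B.4 Proof of Lemma 2

We use induction on $N$; the case $r=0$ is trivial. If $a_r<N$, only $F$ depends on $\xi_N$. Integrating out $\xi_N$ leaves a polynomial of degree at most two with the same mean.

If $a_r=N$, only $F$ and the last factor of the product depend on $\xi_N$. Fix the other variables and apply (3), with $f=F$ viewed as a function of $\xi_N$. The terms $l=1,2$ vanish by the hypothesis on $\Theta^{(r)}$. The terms $l\ge3$ vanish because $f^{(l)}=0$. What remains is $\Theta^{(r)}(d^{(r)})\,\mathbb E_{\xi_N}F$.

In both cases the induction hypothesis completes the proof. ∎

### B.5 Proof of Lemma 3

A monomial of degree $j$ in $\eta$ is at most $\|\eta\|^j$ in absolute value, which gives the first claim.

Let $\rho=4h+6\le10h$. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^{2\rho}}\le(2\rho)^{j/2}\sqrt{j!}$. For $j\le5m$ we have $2\rho j\le100mh$. So A2 and Cauchy–Schwarz give

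$$\|W_t\|_{L^\rho}\le\sum_{j\le5m}\big(R\sqrt{20h}\big)^j\le M_0^{O(1)}.$$

Each input or output coordinate also has $L^\rho$ norm at most $M_0^{O(1)}$. The product in the lemma has at most $2h+3=\rho/2$ factors. By Hölder's inequality, its $L^2$ norm is at most $M_0^{O(h)}\le M^{O(1)}$. ∎

### B.6 Proof of Lemma 4

(i) The $\sigma$-fields $\mathcal G_t$ increase with $t$. The variable $Z_t-\mathbb E[Z_t\mid\mathcal G_t]$ is $\mathcal G_{t+\ell+1}$-measurable, has conditional mean zero given $\mathcal G_t$, and has variance at most $b$. So terms more than $\ell$ steps apart are uncorrelated, and the bound follows.

(ii) Let $\Pi$ be the matrix whose rows all equal the stationary law. Since $P\ge\gamma\Pi$ entrywise, we can write $P=\gamma\Pi+(1-\gamma)P'$, where $P'$ is stochastic with the same stationary law. Thus $P$ contracts mean-zero functions in $L^2$ by a factor $1-\gamma$. The Markov property then gives $|\operatorname{Cov}(\zeta_t,\zeta_{t+\ell+j})|\le(1-\gamma)^jb$ for $j\ge0$. Summing the covariances proves the claim. ∎

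## Appendix C. Proofs for Sections 3.3 and 3.4

### C.1 Proof of Theorem 3

**Hankel matrices.** By A1, for $t\le s<s'\le t+\ell$,

$$\mathbb E[y_{s'}u_s^\top\mid\mathcal G_t]=G(z_s,\dots,z_{s'}),\qquad\mathbb E[y_su_s^\top\mid\mathcal G_t]=D_{z_s}. \tag{6}$$

Place the word $\alpha i\beta$ at offsets $L-h+1,\dots,L+h+1$. Query $F_t=1$, and also the entries of $y_{t+L+2+a}\,u_{t+L+1-b}^\top$ for $0\le a<L$ and $1\le b\le L$.

Under (W), the word covers every mode in the corresponding product $G$. So the second average in (5) equals the frequency of the word times block $(a,b)$ of $O_\beta A_iK_\alpha$.

Under (M), the summands of that average are fixed functions of the modes. By (6) and Bessel's inequality, their second moments are at most $R^2$. By Lemma 4(ii), all these averages differ from their means by small amounts, except with probability $0.01$. Given the word, the earlier and later modes are independent, and their laws depend only on $\alpha$ and on $\beta$ respectively. So the mean is the probability of the word times the same block.

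In both cases, the query $F_t=1$ estimates the scalar factor, which is at least $\gamma^{2h+1}$. The entries of the blocks are at most $R^{2h+1}$ under (W). Under (M) they are at most $R\gamma^{-(2h+1)}$, by (6). Dividing therefore gives $\hat H_i$ with small error, and $\|H_i\|\le M^{O(1)}$.

The same argument with the word $\alpha\beta$, and with the outputs taken one step earlier, gives $\hat H$. A single probe and (6) give $\hat D_i$. Under (M), dividing the estimated frequency of the word $ij$ by that of $i$ gives $\hat P_{ij}$. In total we use fewer than $M^{10}$ queries, and this list is unchanged by relabeling the modes.

**Realization.** Let $U_1$ and $U_2$ hold the top $n$ left and right singular vectors of $\hat H$. Put

$$\hat\Sigma=U_1^\top\hat HU_2,\qquad\Sigma=U_1^\top HU_2,\qquad S=U_1^\top O.$$

Since $\|\hat H-H\|\le\gamma/4$, A5 shows that $\hat\Sigma$ and $\Sigma$ both have least singular value at least $\gamma/2$. As $\Sigma=S\,KU_2$, the matrix $S$ is invertible, with $S^{-1}=KU_2\Sigma^{-1}$. This gives the stated bounds on $S$, and also the exact identities

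$$U_1^\top H_iU_2\Sigma^{-1}=SA_iS^{-1},\qquad U_1^\top H=SK,\qquad HU_2\Sigma^{-1}=OS^{-1}.$$

Each $B_i$ is a block of $K$, and each $C_i$ is a block of $O$. Define $\hat A_i,\hat B_i,\hat C_i$ by substituting $\hat H,\hat H_i,\hat\Sigma$ in the left sides and reading off these blocks. Every factor has norm at most $M^{O(1)}$, and

$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le4\|\hat H-H\|/\gamma^2.$$

So all the errors are small.

Each time step requires $M^{O(1)}$ operations, and all matrices have size $M^{O(1)}$. This gives the running time. ∎

### C.2 Proof of Theorem 4

Appendix B uses two properties of the pair $(g_t,\eta_t)$.

The first is (2), with an offset that is affine in the input coordinates listed before $g_t$. Substituting (1) verifies this in all three cases. In case (c), the signature at time $t$ is indexed by $(z_t,z_{t+1})$. Probes sit at offsets $1,\dots,\ell-1$, so everything they involve stays inside the window.

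The second is the bound $R$ on the signatures and on the $L^{100mh}$ norm of $\eta_t$. This now holds with $(Rqmh)^{O(1)}$ in place of $R$, which replaces $M$ by $M^{O(1)}$.

Appendix C.1 does not depend on how the probes were built. This proves case (a).

**Case (b).** Estimate $CB$ by the time average of $y_{t+1}u_t^\top$. By (6) and Lemma 4(i), its error $E$ is small, except with probability $0.01$. In particular, $\|E\|\le1/p$.

Using the estimate changes $\eta_t$ by $Eu_t$, up to sign. A monomial of degree $j$ in $\eta_t$ then changes by at most

$$jp\,\|E\|\,\big(\|\eta_t\|+\|u_t\|/p\big)^j.$$

Define $W_t$ with $\|\eta_t\|+\|u_t\|/p$ in place of $\|\eta_t\|$. Lemma 3 still holds, and each $\Phi[\Theta](g_t,\eta_t)$ changes by at most $5mp\|E\|\,\|\Theta\|_1W_t$. The pathwise argument of Appendix B.2 shows that every time average, including those in Appendix B.1, changes by a small amount.

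**Case (c).** Apply Appendix B to the $k^2$ labels $(z_t,z_{t+1})$. Their frequencies are at least $M^{-O(1)}$, by the first paragraph of Appendix B.1. This yields a probe for each label, but does not tell us which pair of modes each label represents.

To find out, query the frequency of every two consecutive labels. For $(i,j)$ followed by $(i',j')$, the frequency is zero if $j\ne i'$, and at least $\gamma^{2h+1}/2$ if $j=i'$. Thresholding therefore determines which labels can follow which.

Two labels have the same first mode exactly when they have a common predecessor. This splits the labels into $k$ classes. The sum of the polynomials $\Theta$ over one class has zero gradient and Hessian at every signature, and its value there is the indicator of the first mode. These sums serve as the probes for $z_t$, and Appendices B.2 and C.1 apply to them.

In every case, the failure probabilities sum to at most $0.1$. ∎

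## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 1

Both systems are scalar, with $A_i=0$, $(C_1,C_2)=(1,0)$, $(D_1,D_2)=(0,1)$, $e_t=0$, $x_1=0$ and $z_1=2$. The $w_t$ are i.i.d. and independent of the inputs.

- In the first system, $B_i=1$ and $w_t\sim\mathcal N(0,1)$. Mode 1 is chosen with probability $\frac12e^{-x_t^2/2}$.
- In the second, $B_i=\frac12$ and $w_t\sim\mathcal N(0,\frac12)$. Mode 1 is chosen with probability $\frac1{2\sqrt2}e^{-u_{t-1}^2/4}$.

Given the inputs, the pairs $(x_t,z_t)$ are independent over time. On the event $z_t=1$, their densities agree in the two systems, because

$$\tfrac12e^{-x^2/2}\cdot\frac{e^{-(x-u)^2/2}}{\sqrt{2\pi}}=\frac{e^{-u^2/4}}{2\sqrt2}\cdot\frac{e^{-(x-u/2)^2}}{\sqrt\pi}.$$

On the event $z_t=2$, the output does not involve $x_t$. So the laws of $(u,y,z)$ agree, while $C_1B_i$ equals $1$ in the first system and $\frac12$ in the second.

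Assumptions A2, A3 and A5 hold with $m=h=L=1$ and absolute constants $R,\gamma$. From time 2 on, the modes are i.i.d. and non-degenerate, so (W) holds for large $T$. ∎

### D.2 Proof of Proposition 2

Take $A_i=0$, $B_i=C_i=1$, $x_1=0$, $w_t=0$ and i.i.d. $e_t\sim\mathcal N(0,1)$. The two systems have

$$D_j=\tfrac12\cos(\theta+2\pi j/k),\qquad\theta\in\{\pi/(2k),\ \pi/(4k)\}.$$

The product formula for a difference of cosines shows that, within each system, the $D_j$ are $\Omega(k^{-2})$-separated. The largest values, $\frac12\cos\theta$, differ between the two systems by $\Omega(k^{-2})$. So a sufficiently accurate estimator distinguishes them.

Subtracting the known term $x_t=u_{t-1}$ leaves i.i.d. pairs $(u,\,D_zu+e)$. For $l<k$, the moment $\mathbb ED_z^l$ does not depend on $\theta$, because it averages a trigonometric polynomial of degree less than $k$ over $k$ equally spaced points.

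The density of $\mathcal N(\mu,1)$ relative to $\mathcal N(0,1)$ is $\sum_l\mu^l\,\mathrm{He}_l/l!$. Both $\mathbb E|u|^l$ and $\mathbb E|\mathrm{He}_l|$ are at most $\sqrt{l!}$. Hence the laws of one pair are within total variation distance

$$\sum_{l\ge k}2^{-l}\,\frac{\mathbb E|u|^l\;\mathbb E|\mathrm{He}_l|}{l!}\le2^{1-k}.$$

Succeeding with probability $0.9$ on both systems requires total variation distance at least $0.8$. This takes at least $0.4\cdot2^k\ge2^{k-2}$ observations. ∎
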